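# Specialists and generalists in batch Minority Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractions $\phi_a$ of agents who use $a$ of their $S$ strategies in a batch Minority Game are known as multiple integrals. We ask whether their histogram can have two peaks, so that statistically identical agents split into specialists and generalists. For the effective agent of the canonical game without incentives we prove that it cannot: $\phi_a/\binom{S-1}{a-1}$ is strictly log-concave for every $S\ge3$ and all values of the order parameters. For Gaussian strategies we prove a corresponding inequality for the $N$-agent dynamics at every finite size, on the event that the market remains predictable. In the grand-canonical effective theory with equal incentives, log-concavity holds separately for full-time traders and for the others, but can fail for their union. Several assets change the answer. If one of $K\ge3$ assets has far fewer information patterns than the rest, then almost every agent of a large canonical market, with one binary strategy per asset, trades either one asset or all $K$.

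## 1. Introduction

With two strategies per agent, the composition of a canonical Minority Game (MG) is described by one number, the fraction of frozen agents. With $S$ strategies it is described by a histogram $(\phi_1,\dots,\phi_S)$. Shayeghi and Coolen [1] computed this histogram in the ergodic phase. De Martino, Pérez Castillo and Sherrington [2] obtained it by a change of variables that also covers grand-canonical and multi-asset games. Neither work determines its shape.

The shape matters for the interpretation of the model. Agents differ only through their random strategies, but the game could still sort them into *specialists*, who keep to one strategy, and *generalists*, who use nearly all of theirs. Is this possible?

For the ergodic phase of the canonical single-asset game we show that it is not. The histogram obeys Newton's inequalities, so it has a single peak and is narrower than the binomial law with the same mean (Theorem 1). A related inequality holds exactly in every finite market with Gaussian strategies (Theorem 2). Abstention can destroy log-concavity, although the variance stays below $S/2$ (Theorem 3). Unequal assets can polarise the population almost completely (Theorem 4). Theorems 1 and 3 concern the effective-agent laws of [2], whose path-integral derivation we take as given. Theorems 2 and 4 concern the $N$-agent dynamics and do not rely on that derivation.

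The closest mathematical results come from convex geometry, since $\phi_a$ is the probability that a Gaussian vector projects onto a face with $a$ vertices of a simplex. For a vanishingly small simplex these probabilities are proportional to its intrinsic volumes, which satisfy the inequalities of Chevet and McMullen [3]. Our inequality is stronger in that limit and holds for a simplex of any size. For cones, log-concavity of the face dimension was raised in [4] and a central limit theorem was proved in [5]. For general polytopes, as we shall see, log-concavity is false. To our knowledge the inequalities below are new.

Some of the tools are borrowed. Finite systems are treated one support at a time, as is customary for Gaussian polytopes [6, 7] and random matrix games [8]. The last step of Lemma 3 is a two-variable form of a classical moment inequality [9, 10].

## 2. Model definitions, steady states and the shape problem

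There are $N$ agents and $P=\alpha N$ information patterns. The strategies form the columns of a $P\times NS$ matrix $M$ with independent entries, either uniform on $\{-1,1\}$ or standard Gaussian. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^S$. The choices made at time $t$ form a vertex $\xi(t)$ of $\Delta^N$. Without incentives, the canonical batch dynamics of the scores is

$$U(t+1)=U(t)-\frac1N M^{\mathsf T}M\,\xi(t),\qquad \xi(t)\in\arg\max_{\xi\in\Delta^N}U(t)\cdot\xi . \tag{1}$$

The frequencies $f_{is}$ are the long-time averages of $\xi_{is}(t)$. A strategy is *used* if its frequency is positive.

Steady states of MGs minimise the predictability, which is proportional to $|Mf|^2$ [11]. We need the following version of this principle. Its proof is Blackwell's argument [12].

**Lemma 1.** *Let $M$ be any matrix for which $|Mf|^2$ has a unique minimiser $f^*$ on $\Delta^N$. Then the frequencies of (1) exist and equal $f^*$, for all initial scores and any way of breaking ties.*

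*Proof.* Put $z(t)=M\sum_{t'<t}(\xi(t')-f^*)$, so that $M^{\mathsf T}z(t)=N[U(0)-U(t)]-tM^{\mathsf T}Mf^*$. The choice rule gives $U(t)\cdot(\xi(t)-f^*)\ge0$. Optimality of $f^*$ gives $Mf^*\cdot M(\xi(t)-f^*)\ge0$. Hence

$$z(t)\cdot M(\xi(t)-f^*)\le N\,U(0)\cdot(\xi(t)-f^*).$$

The right side is bounded, so $|z(t+1)|^2-|z(t)|^2$ is bounded above and $z(t)/t\to0$. Every limit point of the time averages is therefore a minimiser. ∎

For $N\to\infty$ in the ergodic phase, the theory of [1, 2] replaces (1) by one effective agent with score velocities $\overline\eta_s-mf_s$. The $\overline\eta_s$ are independent centred Gaussians of variance $\varsigma^2$. The frequencies depend on the order parameters only through $y=m/\varsigma=\sqrt{\alpha/c}$, where $c=\langle|f|^2\rangle$. In terms of the standard Gaussians $x_s=\overline\eta_s/\varsigma$,

$$f_s=\frac{(x_s-u)_+}{y},\qquad\text{where } u \text{ solves }\ \sum_{s=1}^S(x_s-u)_+=y . \tag{2}$$

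We write $\phi_a$ for the probability that exactly $a$ of the $f_s$ are positive. It is defined for all $y>0$. Since $\alpha=y^2c=\langle\sum_s(x_s-u)_+^2\rangle$, the parameters $\alpha$ and $y$ increase together.

Set $B_a=\binom{S-1}{a-1}$. We call a law on $\{1,\dots,S\}$ *ultra-log-concave* (compare [13]) if

$$\phi_b\,\phi_{b'}\ \ge\ \kappa\,\phi_a\,\phi_{a'},\qquad \kappa=\frac{B_bB_{b'}}{B_aB_{a'}}, \tag{3}$$

whenever

$$1\le a<b\le b'<a'\le S,\qquad a+a'=b+b'. \tag{4}$$

Equivalently, $\phi_a/B_a$ is log-concave and its support is an interval. Because $\kappa\ge1$, such a law is unimodal.

A symmetric function of several integers is *Schur-concave* if it does not decrease when two entries $a,a'$ with $a'\ge a+2$ are replaced by $a+1,a'-1$. A positive sequence $(X_a)$ is log-concave exactly when $X_aX_{a'}$ is Schur-concave.

From now on $S\ge3$, and $\gamma$ and $\Phi$ denote the standard Gaussian density and distribution function.

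## 3. The canonical game with $S$ strategies

### 3.1. The effective agent

The frequency distribution of [2] gives

$$\phi_a=S B_a\,y^{a-1}\int du\,\Phi(u)^{S-a}\int df\prod_{s=1}^a\gamma(u+yf_s).$$

Here $df=df_1\cdots df_{a-1}$ runs over the simplex with $a$ vertices, whose volume is $1/(a-1)!$. The product equals $\gamma(u)^a e^{-uy-y^2|f|^2/2}$, so the two integrals separate:

$$\phi_a=S B_a\,y^{a-1}D_a(y)\,E_a(y). \tag{5}$$

In (5), $D_a(y)$ is the uniform average of $e^{-y^2|f|^2/2}$ over that simplex, and

$$E_a(y)=\int e^{-uy}\,\omega_a(u)\,du,\qquad \omega_a(u)=\frac{\gamma(u)^a\,\Phi(u)^{S-a}}{(a-1)!}.$$

Both factors turn out to be log-concave in $a$, for different reasons. We begin with the frequencies.

**Lemma 2.** *For $y>0$ and $a\ge2$, $D_a(y)^2>D_{a-1}(y)D_{a+1}(y)$.*

*Proof.* The function $C_a(y)=y^{a-1}D_a(y)/(a-1)!$ is the $a$-fold convolution of $e^{-x^2/2}\mathbf 1_{x>0}$. For $a\ge2$, differentiation gives

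$$C_a'(y)=C_{a-1}(y)-\int_0^y x\,e^{-x^2/2}\,C_{a-1}(y-x)\,dx=C_{a-1}(y)-\frac ya\,C_a(y).$$

The last step holds because each of $a$ exchangeable variables with sum $y$ has mean $y/a$. With $\rho_a=D_{a-1}/D_a$, this becomes

$$y\,(\ln D_a)'=(a-1)(\rho_a-1)-\frac{y^2}{a}.$$

The same formula holds for $a=1$, where the first term is absent.

Let $\delta_a=\ln(\rho_{a+1}/\rho_a)=2\ln D_a-\ln D_{a-1}-\ln D_{a+1}$. Then $\delta_a(0)=0$ and

$$y\,\delta_a'=(a-2)(\rho_a-\rho_{a-1})-a(\rho_{a+1}-\rho_a)+\frac{2y^2}{a(a^2-1)} . \tag{6}$$

We prove $\delta_a>0$ by induction on $a$. The first term of (6) is absent for $a=2$, and is positive for $a>2$ by the induction hypothesis. Thus $\delta_a'(y)>0$ at every $y>0$ where $\delta_a(y)\le0$.

Suppose $\delta_a(y_1)\le0$ for some $y_1>0$. Then $\delta_a$ is negative just to the left of $y_1$, so it has a negative minimum inside $(0,y_1)$. Its derivative vanishes there, which is a contradiction. ∎

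We also record that

$$\frac{C_{a+1}(y)}{C_a(y)}=\int_0^y e^{-x^2/2}\,\frac{C_a(y-x)}{C_a(y)}\,dx\quad\text{increases with } y. \tag{7}$$

Indeed $C_a$, being a convolution of log-concave functions, is log-concave in $y$.

The velocity integral is more delicate. The numbers $(a-1)!\,E_a$ form a moment sequence and are therefore log-*convex*, so we must show that the factorial prevails. We prove this in a form that also serves in sections 3.2 and 4.

**Lemma 3.** *Let $e\in[-\infty,\infty)$, and let $G\ge0$ be non-increasing and of at most exponential growth. Then*

$$I(a,a')=\int_e^\infty\!\!\int_e^\infty G(u+u')\,\omega_a(u)\,\omega_{a'}(u')\,du\,du'$$

*is Schur-concave on $\{1,\dots,S\}^2$.*

*Proof.* Put $r=\gamma/\Phi$, $q=u+r$ and $v=q'$. Then $r'=-rq$ and $v=1-rq$. Sampford's inequalities [14] state that

$$0<rq<1,\qquad r''=v'=r(q^2-v)>0 .$$

Thus $q$ increases and $rq$ decreases. Moreover $X=r(u)$ is a convex decreasing bijection from $\mathbb R$ onto $(0,\infty)$, so its inverse $u(X)$ is convex. In the new variable the measure $\omega_a(u)\,du$ becomes

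$$\frac{X^{a-1}}{(a-1)!}\,\psi(X)\,dX,\qquad \psi=\frac{\Phi^S}{q}.$$

We claim that $\psi$ is log-concave in $X$. We have $d\ln\psi/dX=-S/q+v/(rq^2)$, and it suffices to show that this increases with $u$. Its $u$-derivative is

$$\frac{v'}{rq^2}+\frac{v}{rq^3}\,\bigl(S\,rq+q^2-2v\bigr).$$

At $u=5/4$ one has $r=0.204\ldots$, so that $q^2>2$ and $rq>1/4$. For $u\ge5/4$ the bracket is positive because $q^2>2>2v$. For $u\le5/4$ it is positive because $S\,rq>3/4>v$ and $q^2>v$. The claim follows.

Consequently the symmetric function

$$F(X,X')=G\bigl(u(X)+u(X')\bigr)\,\psi(X)\,\psi(X')\,\mathbf 1_{X,X'<r(e)}$$

is a non-increasing function of $|X-X'|$ on each segment $X+X'=\ell$. On that segment it is a positive mixture of indicators of the intervals $t\le X\le\ell-t$, with $0\le t\le\ell/2$.

Let $a'\ge a+2$ and $\Lambda(X,X')=X^aX'^{\,a'-1}/[a!\,(a'-1)!]$. Then

$$I(a+1,a'-1)-I(a,a')=\iint F\,(\partial_{X'}-\partial_X)\Lambda\;dX\,dX' .$$

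The integral of $(\partial_{X'}-\partial_X)\Lambda$ over one of the intervals above is $\Lambda(t,\ell-t)-\Lambda(\ell-t,t)$. This is non-negative, since $t\le\ell-t$ and $a\le a'-1$. ∎

**Theorem 1.** *For every $S\ge3$ and $y>0$ the law (5) is strictly ultra-log-concave:*

$$\phi_a^2>\frac{a\,(S-a+1)}{(a-1)(S-a)}\;\phi_{a-1}\,\phi_{a+1},\qquad 2\le a\le S-1. \tag{8}$$

*It is therefore unimodal. If $\bar a$ is its mean, its variance is at most $(\bar a-1)(S-\bar a)/(S-1)$. Every ratio $\phi_{a+1}/\phi_a$ increases with $y$, so the peak can only move to the right as $\alpha$ grows.*

*Proof.* Lemma 3 with $e=-\infty$ and $G(t)=e^{-yt}$ shows that $E_a(y)$ is log-concave in $a$. Together with Lemma 2 and (5), this gives (8).

Let $\widetilde\phi$ be the law of $1+\mathrm{Bin}(S-1,p)$, with $p$ chosen to give the mean $\bar a$. The ratio $\phi_a/\widetilde\phi_a$ is log-concave, so $\phi_a\ge\widetilde\phi_a$ exactly on an interval $[a_-,a_+]$. Hence $\sum_a(a-a_-)(a-a_+)(\phi_a-\widetilde\phi_a)\le0$, which is the variance bound.

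Finally, $\phi_{a+1}/\phi_a=(S-a)(C_{a+1}/C_a)(E_{a+1}/E_a)$. The first ratio increases with $y$ by (7). The second is $1/a$ times the mean of the decreasing function $r(u)$ under the weight $e^{-uy}\omega_a(u)$, so it increases too. ∎

For $S=3$, inequality (8) reads $\phi_2^2>4\phi_1\phi_3$.

The limit $y\to0$ has a geometric meaning. By the standard formula for external angles [6], the intrinsic volumes of $\Delta$ are $V_{a-1}=SB_a(2\pi)^{(a-1)/2}E_a(0)$. Lemma 3 with $G=1$ thus shows that $V_k/\binom{n}{k}$ is log-concave for the regular $n$-simplex. The general result [3] is that $k!\,V_k$ is log-concave, and the stronger property fails already for a disc. For fixed $a$ and $S\to\infty$ one has $E_a(0)\sim(2\ln S)^{(a-1)/2}S^{-a}$ [6]. The constant in (8) is therefore asymptotically sharp when $y\to0$ and then $S\to\infty$.

Two examples show that Theorem 1 depends on both the noise and the geometry.

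* Replace the Gaussians in (2) by unit exponentials, which are also log-concave. The normalised spacings of their order statistics are independent unit exponentials, so $a$ has the law of $\min\{S,1+\mathrm{Poisson}(y)\}$. For $y=S-\sqrt S$ and large $S$, this has one peak near $y$ and another at $S$.
* Project a standard Gaussian vector onto a centred regular hexagon of large inradius $L$. Up to factors $e^{o(L^2)}$, it lands on a vertex, on an edge or in the interior with probabilities $e^{-2L^2/3}$, $e^{-L^2/2}$ and $1$. These are not log-concave.

### 3.2. Finite markets

We now return to (1), with Gaussian strategies and arbitrary $N$ and $P$. Let $\mathcal E$ be the event that the market remains predictable, that is, $\min_{\Delta^N}|Mf|>0$. It is the finite-size counterpart of the ergodic phase.

Let $a_i$ be the number of strategies used by agent $i$, and let $n_a$ be the number of agents with $a_i=a$. Write $\pi(a_1,\dots,a_N)$ for the probability that $\mathcal E$ occurs with these values, and put $\nu=\sum_i1/a_i$.

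**Theorem 2.** *Let the strategies be Gaussian, with $S\ge3$, $N\ge2$ and $P\ge1$. Almost surely on $\mathcal E$, the frequencies exist and do not depend on the initial scores. The function*

$$W(a_1,\dots,a_N)=\frac{\pi(a_1,\dots,a_N)}{\nu\,\prod_iB_{a_i}}$$

*is Schur-concave. For indices as in (4), $\kappa$ as in (3), and every integer $t\ge1$,*

$$\Pr\Bigl[\mathcal E\ \text{ and }\ (n_b+2t)(n_{b'}+2t)\le\kappa\,(n_a-t)_+(n_{a'}-t)_+\Bigr]\le\frac{bb'}{aa'}\,e^{-2t^2/N}. \tag{9}$$

Thus, on $\mathcal E$, the histogram $n_a/N$ of a single sample satisfies (3) up to errors of order $N^{-1/2}$. The bound is uniform in $P$.

*Proof.* We first compute $\pi$. Fix non-empty sets of strategies $\mathcal A_i$ of sizes $a_i$. They define a face of $\Delta^N$ of dimension $k=\sum_i(a_i-1)$. Let $T$ be its direction space and $p$ its centre, so that $p\perp T$ and $|p|^2=\nu$.

Suppose $k<P$. Almost surely $M$ is injective on $T\oplus\mathbb Rp$. Then $|Mf|$ has a unique minimiser $f=p+\tau$ on $p+T$, and $A=Mf\ne0$. The vector $g=-M^{\mathsf T}A/|A|$ is orthogonal to $T$, so $g_{is}$ takes a common value $u_i$ for $s\in\mathcal A_i$. Consider the event

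$$f_{is}>0\ \ (s\in\mathcal A_i),\qquad g_{is}<u_i\ \ (s\notin\mathcal A_i),\qquad i=1,\dots,N. \tag{10}$$

On this event $f$ satisfies the optimality conditions on $\Delta^N$. Any other minimiser $f'$ has $Mf'=A$, hence $g\cdot f'=g\cdot f$. It therefore lies in the same face and equals $f$.

Conversely, on $\mathcal E$, take an extreme point of the set of minimisers and let the $\mathcal A_i$ be its supports. Extremality makes $M$ injective on $T$. Since $A\neq0$ is orthogonal to $MT$, we get $k<P$. Optimality gives (10) with weak inequalities for $g$, and these are almost surely strict because $g$ has the density computed below. Up to a null set, $\mathcal E$ is thus the disjoint union of the events (10) with $k<P$. Lemma 1 now gives the first assertion.

Write $M_T$ for the restriction of $M$ to $T$, and $Mp=\sqrt\nu\,Z$. The vector $Z$ is standard Gaussian and independent of $M_T$. Given $M_T$, the vector $\tau$ is centred Gaussian with covariance $\nu(M_T^{\mathsf T}M_T)^{-1}$. When its density is averaged over the Wishart matrix $M_T^{\mathsf T}M_T$, the square root of the determinant raises the number of degrees of freedom from $P$ to $P+1$. The density of $\tau$ is therefore proportional to

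$$\nu^{-k/2}\bigl(1+|\tau|^2/\nu\bigr)^{-(P+1)/2}=\nu^{(P-k+1)/2}\,|f|^{-(P+1)} .$$

Here and below, omitted constants depend only on $N,S,P,k$.

The vector $A/\sqrt\nu$ is the component of $Z$ orthogonal to $MT$. Its length has the $\chi$ distribution with $P-k$ degrees of freedom and is independent of $\tau$. Also $|A|=-g\cdot p=-\sum_iu_i$. On the orthogonal complement of $T\oplus\mathbb Rp$, the vector $g$ is standard Gaussian and independent of $(M_T,Z)$. Hence $g$ is independent of $\tau$, with density on $T^\perp$ proportional to

$$\nu^{-(P-k-1)/2}\Bigl(-\sum_iu_i\Bigr)_+^{P-k-1}e^{-|g|^2/2},$$

where $x_+^0$ means $\mathbf 1_{x>0}$.

Passing from Euclidean volume to the coordinates $f_{is}$ on the face gives a factor $\prod_i\sqrt{a_i}$. Passing to the coordinates $u_i$ and $g_{is}$, $s\notin\mathcal A_i$, on $T^\perp$ gives the same factor. We integrate over (10) and sum over the sets $\mathcal A_i$, using $a\binom Sa=SB_a$ and $|f|^{-(P+1)}\propto\int_0^\infty y^Pe^{-y^2|f|^2/2}dy$. The result is

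$$W\propto\left[\int_0^\infty y^P\prod_iD_{a_i}(y)\,dy\right]\left[\int\Bigl(-\sum_iu_i\Bigr)_+^{P-k-1}\prod_i\omega_{a_i}(u_i)\,du_i\right] \tag{11}$$

for $k<P$, while $W=0$ for $k\ge P$.

Replacing $(a,a')$ by $(a+1,a'-1)$ leaves $k$ unchanged. The first bracket of (11) does not decrease, by Lemma 2. In the second, fix the $u_i$ of the other $N-2$ agents. The power is then a non-increasing function of the sum of the two remaining variables, and Lemma 3 applies. This proves that $W$ is Schur-concave.

It remains to prove (9). The probability of $\mathcal E$ with histogram $n$ is $\nu(n)Q(n)$, where

$$Q(n)=N!\,W(n)\prod_{l=1}^S\frac{B_l^{n_l}}{n_l!}.$$

Let $n$ satisfy the inequality in (9), so that $n_a,n_{a'}>t$. Obtain $n^{(j)}$ from $n$ by replacing $j$ pairs of agents of types $(a,a')$ with pairs of types $(b,b')$. For $0\le j<t$, Schur-concavity gives

$$Q(n^{(j+1)})\ge\frac{\kappa\,(n_a-j)(n_{a'}-j)}{(n_b+2t)(n_{b'}+2t)}\,Q(n^{(j)})\ge\frac{(n_a-j)(n_{a'}-j)}{(n_a-t)(n_{a'}-t)}\,Q(n^{(j)}).$$

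The logarithm of the last fraction is at least $(t-j)(1/n_a+1/n_{a'})\ge4(t-j)/N$. Summing over $j$ yields $Q(n)\le e^{-2t^2/N}Q(n^{(t)})$.

Moreover $1/a+1/a'=\frac{bb'}{aa'}(1/b+1/b')$ and $bb'\ge aa'$, so $\nu(n)\le\frac{bb'}{aa'}\,\nu(n^{(t)})$. The map $n\mapsto n^{(t)}$ is injective, and the probabilities of its images add up to at most one. This proves (9). ∎

## 4. The grand-canonical game

Now let a speculator abstain whenever all his scores are negative, and give all his strategies the same incentive $\epsilon$. With $e=\alpha\epsilon/\varsigma$, the effective agent of [2] has frequencies

$$f_s=\frac{\bigl(x_s-\max(u,e)\bigr)_+}{y},$$

where $u$ is defined by (2). If $u>e$ he trades full time. Otherwise he abstains for part or all of the time. Accordingly we write $\phi_a=\phi_a^++\phi_a^0$ for $0\le a\le S$.

The term $\phi_a^+$ vanishes for $a=0$. For $a\ge1$ it is given by (5), with the integral in $E_a$ restricted to $u>e$. The other term is

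$$\phi^0_a=\binom Sa\Phi(e)^{S-a}\gamma(e)^aH_a(y),\qquad H_a(y)=\int_0^y \exp(-ez)\,C_a(z)\,dz,\quad H_0=1.$$

It is the probability that exactly $a$ of the $x_s$ exceed $e$, with total excess at most $y$.

**Theorem 3.** *Let $S\ge3$, $y>0$ and $e\in\mathbb R$.*

1. *The sequences $\phi_a^+/\binom{S-1}{a-1}$, $1\le a\le S$, and $\phi^0_a/\binom Sa$, $0\le a\le S$, are log-concave.*
2. *The variance of the law $(\phi_a)$ is at most $(2S-1)/4$.*
3. *The law $(\phi_a)$ need not be log-concave. For $S=3$, $y=2L$, $e=-L$ and large $L$, one has $\phi_1^2<\phi_0\phi_2$.*

*Proof.* (1) For $\phi^+$, apply Lemma 2 and Lemma 3 with the lower limit $e$.

For $\phi^0$ we use a standard argument for renewal counts [15]. The ratio $H_{a+1}(y)/H_a(y)$ is the mean of $H_1(y-z)$ under the density proportional to $\exp(-ez)C_a(z)$ on $[0,y]$, with $z=0$ when $a=0$. By (7), these laws increase stochastically with $a$. Since $H_1(y-z)$ decreases with $z$, the ratio decreases with $a$.

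(2) The number of strategies used is $\min(Y_1,Y_2)$, where $Y_1=\#\{s:x_s>u\}$ and $Y_2=\#\{s:x_s>e\}$. Theorem 1 gives $\operatorname{Var}Y_1\le(S-1)/4$, and $Y_2$ is binomial, so $\operatorname{Var}Y_2\le S/4$. For an independent copy $(Y_1',Y_2')$, the squared difference of the two minima is at most $(Y_1-Y_1')^2+(Y_2-Y_2')^2$. Taking expectations gives the bound.

(3) If only strategy 1 is used, then $x_2,x_3\le\max(x_1-2L,-L)$. In that case either $x_2+x_3\le-2L$ or $2x_1-x_2-x_3\ge4L$. Each of these events has probability at most $\exp(-L^2)$, so $\phi_1\le6\exp(-L^2)$. Also $\phi_0=\Phi(-L)^3=\exp[-3L^2/2+o(L^2)]$.

If $x_1+x_2-2x_3>2L$, then $u>x_3$ and strategy 3 is unused. Hence

$$\phi_0+\phi_1+\phi_2\ge\Phi(-2L/\sqrt6)=\exp[-L^2/3+o(L^2)],$$

and $\phi_0,\phi_1$ are negligible on this scale. Therefore $\phi_0\phi_2\ge\exp[-11L^2/6+o(L^2)]$, which exceeds $\phi_1^2$ for large $L$. ∎

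## 5. Polarisation in models with $K$ assets

We finally consider the canonical multi-asset game [16, 2] without incentives. Each agent holds one binary strategy for each of $K$ assets and trades the asset with the highest score. Asset $\sigma$ has $P_\sigma=\lfloor\alpha_\sigma N\rfloor$ patterns and a $P_\sigma\times N$ strategy matrix $M_\sigma$. With the normalisation underlying the effective process of [2], the batch update is

$$U_\sigma(t+1)=U_\sigma(t)-J_\sigma\,\xi_\sigma(t),\qquad J_\sigma=\frac1NM_\sigma^{\mathsf T}M_\sigma .$$

This is (1) with $S=K$ and a block-diagonal matrix $M$, so Lemma 1 applies.

When all the $\alpha_\sigma$ are equal, the symmetric effective-agent solution is (2) with $S=K$, and Theorem 1 holds for the number of assets traded. Unequal assets behave differently. Let $n_a$ now count the agents who trade exactly $a$ assets with positive frequency.

**Theorem 4.** *For every $\alpha_1>0$ and $\delta>0$ there is a $\beta_0$ with the following property. Fix $K\ge3$ and $\alpha_2=\dots=\alpha_K=\beta\ge\beta_0K$. Then, with probability tending to one as $N\to\infty$, the frequencies exist, do not depend on the initial scores, and satisfy*

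$$\Bigl|\frac{n_1}N-\Phi(-\sqrt{\alpha_1})\Bigr|<\delta,\qquad\Bigl|\frac{n_K}N-\Phi(\sqrt{\alpha_1})\Bigr|<\delta .$$

In particular, fewer than $2\delta N$ agents trade between $2$ and $K-1$ assets.

*Proof.* By the Bai–Yin theorem [17], the largest eigenvalue of $J_\sigma$ converges to $(\sqrt{\alpha_\sigma}+1)^2$. If $\alpha_\sigma>1$, the smallest converges to $(\sqrt{\alpha_\sigma}-1)^2$. Take $\beta_0\ge64$. With probability tending to one,

$$\|J_1\|\le(\sqrt{\alpha_1}+2)^2,\qquad\|J_\sigma-\beta\|\le4\sqrt\beta\le\beta/2\quad(\sigma\ge2).$$

We work on this event.

Let $f_\sigma\in\mathbb R^N$ collect the frequencies for asset $\sigma$. Put $w=\sum_{\sigma\ge2}f_\sigma=\mathbf 1-f_1$ and $h=J_1\mathbf 1$. Up to an additive constant, the function to be minimised is

$$-h\cdot w+\tfrac12\,w\cdot J_1w+\tfrac12\sum_{\sigma\ge2}f_\sigma\cdot J_\sigma f_\sigma . \tag{12}$$

It is strictly convex in $(f_2,\dots,f_K)$. By Lemma 1, the frequencies exist and equal its minimiser.

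Let $R^2=\sum_{\sigma\ge2}|f_\sigma|^2$, so that $|w|\le\sqrt K R$. The minimum of (12) is at most zero, whence $\beta R^2/4\le|h|\sqrt K R$ and $R\le4\sqrt K|h|/\beta$. Since $|h|\le\|J_1\|\sqrt N$, it follows that

$$|w|^2+|J_1w|^2+\sum_{\sigma\ge2}|(J_\sigma-\beta)f_\sigma|^2\le \frac{C NK}{\beta}, \tag{13}$$

with $C$ depending only on $\alpha_1$.

The gradient of (12) with respect to $f_\sigma$ is

$$d_\sigma=\beta f_\sigma-h+J_1w+(J_\sigma-\beta)f_\sigma .$$

If $f_{i1}>0$, optimality requires $d_{i\sigma}\ge0$, with equality when $f_{i\sigma}>0$.

Fix $\eta\in(0,1)$. Call agent $i$ *regular* if $|h_i|>2\eta$ and the $i$th entry of every vector on the left of (13) is smaller than $\eta$ in modulus. A regular agent has $f_{i1}=1-w_i>0$, and there are two cases.

* If $h_i>0$, then $f_{i\sigma}=0$ would give $d_{i\sigma}<0$. The agent therefore trades all $K$ assets.
* If $h_i<0$, then $d_{i\sigma}>0$ for every $\sigma\ge2$. The agent therefore trades asset 1 only.

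By (13), the number of agents who are not regular is at most

$$\#\{i:|h_i|\le2\eta\}+\frac{CNK}{\beta\eta^2}. \tag{14}$$

It remains to find the empirical law of the $h_i$. Let $\mathbf a_j$ be the columns of $M_1$, and put $\mathbf b=\sum_{j\ge3}\mathbf a_j$. For $i=1,2$,

$$h_i=\frac{P_1}N+\frac{\mathbf a_1\cdot\mathbf a_2}N+\frac{\mathbf a_i\cdot\mathbf b}N .$$

In probability, the middle term tends to zero, $|\mathbf b|^2/N^2\to\alpha_1$, and $\max_\mu|b^\mu|/N\to0$. Given $\mathbf b$, the last terms for $i=1,2$ are independent. By Lindeberg's theorem, $(h_1,h_2)$ converges to a pair of independent Gaussians, each of mean and variance $\alpha_1$. Exchangeability and Chebyshev's inequality then show that the empirical law of the $h_i$ converges in probability to this Gaussian law.

The limit gives mass $\Phi(-\sqrt{\alpha_1})$ to the negative half-line. Choose $\eta$ so that it gives mass less than $\delta/3$ to $[-2\eta,2\eta]$. Then choose $\beta_0$ so that $C/(\beta_0\eta^2)<\delta/3$. The theorem follows from (14) and the two cases above. ∎

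The quantity $-h_i$ is the score gain of agent $i$ on asset 1 when everybody trades that asset. The winners in that situation remain specialists. For the losers, the other assets are almost identical refuges, because they are nearly unpredictable. The only cost of using one is the agent's own market impact, which is smallest when he spreads his trades over all of them. Each refuge receives a frequency of order $1/\beta$.

## 6. Summary and outlook

In the ergodic effective theory of the canonical single-asset game, the number of strategies in use has an ultra-log-concave law. For Gaussian strategies this reflects an exact inequality of the finite market, which favours configurations where two agents use similar numbers of strategies. Abstention divides the agents into two classes with log-concave histograms, whose sum need not be log-concave. With three or more sufficiently unequal assets, the population separates into specialists and generalists, and the intermediate classes are almost empty.

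Three questions remain open. We have not determined whether the total grand-canonical histogram is always unimodal; the counterexample of Theorem 3 concerns its tail. Our proof of Theorem 2 uses the rotational invariance of Gaussian strategies, so the binary case at finite size needs another idea. Finally, we have said nothing about unpredictable markets, where the frequencies depend on the initial scores. It would be interesting to know which initial conditions can polarise a single-asset market there.
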